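\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{On the Choice of Weights for Superimposed Random Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the superimposed coding of independent source bits with probabilities
$p_j$, G\"unther obtained code word weights proportional to $1/(1-p_j)$ by
linearizing a system of Lagrange equations. A short proof of his theorem is
given by means of the inequalities of Bernoulli and Cauchy--Schwarz. As in his
work, code words are independent and permutation invariant, and real weights
are admitted. No code with the same expected target weight has less than
$1-4\delta$ times the variance of his code, where $\delta<1/4$ measures two
quantities that the original derivation treats as small. Examples show that
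neither smallness assumption can be omitted.
\end{abstract}

\section{Introduction}
A search for chemical substructures can discard most records of a database by
looking only at a short fingerprint of each. A record is described by a source
string $\beta\in\{0,1\}^N$ that tells which of $N$ features it has. Feature $j$
owns a code word $\psi_j\in\{0,1\}^n$, $n\ge2$, and the fingerprint, or target
string, is the bitwise disjunction
\begin{equation}\label{eqsup}
\psi(\beta)=\bigvee_{j=1}^N\beta(j)\psi_j.
\end{equation}
Throughout, a \emph{code} consists of random words $\psi_j$ that are
independent of each other and of $\beta$, each with a distribution invariant
under coordinate permutations. The \emph{weight} $|\xi|$ of a string $\xi$ is
its number of $1$-bits.

G\"unther \cite{Gue08} states two theorems on this model. The first expresses
the target distribution through the generating function of the source weight.
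Its proof is a single conditioning step, which we include without claiming to
improve on it. The second is the one that requires work, and it is our subject.
Let the source bits be independent, bit $j$ being on with probability
$p_j\in(0,1)$, and put
\begin{equation}\label{eqodds}
r_j:=\frac{p_j}{1-p_j},\qquad R:=\sum_{j=1}^Nr_j.
\end{equation}
The task is to give the target weight expectation $n/2$ and the least possible
variance. According to \cite[Thm.~2]{Gue08}, one should take code words of the
fixed weights
\begin{equation}\label{eqweights}
w_j=\frac{\kappa n}{(1-p_j)R}
\end{equation}
with $\kappa=\ln2$.

That theorem is printed without an error term, but it summarizes approximate
equations and is false if read as an exact statement (examples~1 and~2 below).
Its derivation treats weights as real numbers, and it treats $1+r_j/(2n)$ and
$1-w_j/n$, there called $\nu_j$ and $F^{(j)}_{n-1}$, as close to $1$. Since
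$w_j/n=\kappa(1+r_j)/R$, these two assumptions say that
\begin{equation}\label{eqdelta}
\delta:=\max_j\,\max\left\{\frac{r_j}{n},\,\frac{1+r_j}{R}\right\}
\end{equation}
is small. We prove for every $\delta<1/4$ that the real weights
(\ref{eqweights}) are optimal up to a factor $1-4\delta$ among all codes with
the same expected target weight, and that this expectation is exactly $n/2$
for some $\kappa$ between $(1-\delta)\ln2$ and $\ln2$.

The argument in \cite{Gue08} introduces a Lagrange multiplier, arrives at $N$
coupled quadratic equations, and expands their solution to first order in the
multiplier and the $\nu_j$, with no estimate of the remainder. Our proof has
no equations to solve. Roughly, if feature $j$ switches on a given target bit
with probability $v_j$, then the expectation fixes $\sum v_j$ and the variance
is governed by $\sum v_j^2/r_j$. The Cauchy--Schwarz inequality then asks for
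$v_j$ proportional to $r_j$, which is (\ref{eqweights}). To turn this into a
proof we write the variance in terms of a single quantity that is
multiplicative under superposition.

Random superimposed codes go back to Mooers \cite{Moo48}; the fixed weight case
was analyzed by Roberts \cite{Rob79}. For a prescribed collection of code word
weights, the distribution and moments of the target weight are found in
\cite{Gra95} and, under the name of committee problem, in \cite{Bur19} and the
references there. Weights adapted to non uniform frequencies are studied in
\cite{FC85,BGJ06,BHP22}, where the criterion is the false drop rate or the
space needed to attain it. For the variance criterion we know of no derivation
other than G\"unther's. The variance formula, the product formula and the
preference for fixed weights appear in his paper and are rederived below. Our
use of Cauchy--Schwarz is the classical argument for inverse variance
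weighting.

Section~\ref{seciso} puts the variance into a suitable form, and
section~\ref{secsup} describes the effect of superposition. The optimality
theorem is proved in section~\ref{secopt}. Section~\ref{secloc} is a
supplement, not needed for that proof: under the same assumptions, every single
weight of an exact minimizer is close to (\ref{eqweights}).

\section{The variance of an isotropic distribution}\label{seciso}
\begin{definition}
A random string $\xi\in\{0,1\}^n$ is \emph{isotropic} if its distribution is
invariant under coordinate permutations. Its \emph{coefficients} are
$F_m:=P(\xi\le\alpha)$, where $\alpha$ is any string of weight $m$ and the
order is bitwise.
\end{definition}

If $\pi_k$ is the probability of an individual string of weight $k$, then
$F_m=\sum_{k\le m}\binom mk\pi_k$. This system is triangular with unit
diagonal, so the coefficients determine the distribution. We abbreviate
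\begin{equation}
u:=F_{n-1},\qquad v:=1-u,\qquad b:=F_{n-2},\qquad
c:=\frac n{n-1}\in(1,2].
\end{equation}
A given bit vanishes with probability $u$, and a given pair of bits with
probability $b$. The number $Z$ of zeros therefore has $EZ=nu$ and
$EZ(Z-1)=n(n-1)b$, whence
\begin{equation}\label{eqvar}
V:=\frac{\operatorname{var}|\xi|}{n(n-1)}=b-u(1-cv).
\end{equation}

The idea is to trade $1-cv$ for $(1-v)^c=u^c$. For $u>0$, equation
(\ref{eqvar}) becomes
\begin{equation}\label{eqsplit}
V=\varphi(u)+u^{1+c}d,\qquad
\varphi(u):=u\left[u^c-(1-cv)\right],\qquad
d:=\frac b{u^{1+c}}-1.
\end{equation}
Bernoulli's inequality, for the exponents $c\ge1$ and $c-1\in(0,1]$, gives
\[
1-cv\le u^c\le(1-v)\left(1-(c-1)v\right)=1-cv+(c-1)v^2.
\]
As $c-1=c/n$, it follows that
\begin{equation}\label{eqphi}
0\le\varphi(u)\le\frac{cv^2}n.
\end{equation}

\section{Superposition of code words}\label{secsup}
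Let $F^{(j)}_m$ be the coefficients of $\psi_j$. The target string is again
isotropic, and we mark its quantities by a check. It lies below $\alpha$
exactly when all code words with $\beta(j)=1$ do. Conditioning on $\beta$ thus
gives
\begin{equation}\label{eqcond}
\check F_m=E\prod_{j=1}^N\left(F^{(j)}_m\right)^{\beta(j)}.
\end{equation}
The case of equal factors is G\"unther's first theorem:

\begin{theorem}\label{thmunif}
Let the source distribution be arbitrary and $\Pi(t):=Et^{|\beta|}$. If all
words of a code have the same coefficients $F_m$, then the target distribution
is the isotropic one with $\check F_m=\Pi(F_m)$.
\end{theorem}

From now on the source bits are independent, while the code words may have
different distributions. The symbols $u_j,v_j,b_j,V_j,d_j$ will refer to the
$j$-th term $\beta(j)\psi_j$ of (\ref{eqsup}); note that $u_j\ge1-p_j>0$.
These terms are independent, so (\ref{eqcond}) factors:
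\begin{equation}\label{eqprod}
\check u=\prod_ju_j,\qquad\check b=\prod_jb_j,\qquad\text{and hence}\qquad
1+\check d=\prod_j(1+d_j).
\end{equation}
If $|\psi_j|$ has mean $w_j$ and variance $\sigma_j^2$, then
$\beta(j)|\psi_j|$ has mean $p_jw_j$ and variance
$p_j(1-p_j)w_j^2+p_j\sigma_j^2$. In our notation,
\begin{equation}\label{eqterm}
v_j=\frac{p_jw_j}n,\qquad
V_j=\frac{cv_j^2}{r_j}+\frac{p_j\sigma_j^2}{n(n-1)}.
\end{equation}

To admit real weights as in \cite{Gue08}, we call any list of numbers
$w_j\in[0,n]$ and $\sigma_j\ge0$ a \emph{design}. Its target variance and its
expected target weight $n(1-\check u)$ are defined by (\ref{eqterm}),
(\ref{eqvar}) and (\ref{eqprod}). Every code has a design, for which these are
the true values. Fixed weight means $\sigma_j=0$.

\section{Choosing weights for independent source bits}\label{secopt}
Assume $\delta<1/4$ and $0<\kappa\le1$. Let $C_\kappa$ be the fixed weight
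design (\ref{eqweights}), whose weights are at most $\delta n$, and put
$K:=c\kappa^2/R$. By (\ref{eqterm}) and (\ref{eqdelta}), $C_\kappa$ satisfies
\begin{equation}\label{eqours}
v_j=\frac{\kappa r_j}R\le\delta-\frac1R,\qquad
\sum_jv_j=\kappa,\qquad\sum_jV_j=K.
\end{equation}
Summing the inequalities $v_j\le-\ln u_j\le v_j/u_j$ we find
\begin{equation}\label{eqmean}
\kappa\le-\ln\check u\le\frac\kappa{1-\delta}.
\end{equation}
By continuity, $\check u=1/2$ for some
$\kappa=\kappa_0\in[(1-\delta)\ln2,\ln2]$.

Now consider an arbitrary design with the same $\check u$ as $C_\kappa$. It has
$\sum_jv_j/u_j\ge-\ln\check u\ge\kappa$. From (\ref{eqsplit}), (\ref{eqphi})
and (\ref{eqterm}), using $r_j/n\le\delta$ and $u_j^{1+c}\le u_j^2$, we get
\begin{equation}\label{eqdj}
d_j=\frac{V_j-\varphi(u_j)}{u_j^{1+c}}
\ge\frac{cv_j^2}{u_j^{1+c}}\left(\frac1{r_j}-\frac1n\right)
\ge(1-\delta)\,c\,\frac{(v_j/u_j)^2}{r_j}\ge0.
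\end{equation}
Hence (\ref{eqprod}) and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eqlow}
\check d\ge\sum_jd_j
\ge(1-\delta)\,c\,\frac{\bigl(\sum_jv_j/u_j\bigr)^2}{\sum_jr_j}
\ge(1-\delta)K.
\end{equation}

For $C_\kappa$ itself this bound is nearly attained. Since $K\le3/R$,
(\ref{eqours}) gives $u_j^{1+c}\ge u_j^3\ge1-3v_j\ge1-3\delta+K$. Together with
$\varphi\ge0$ this implies $S:=\sum_jd_j\le K/(1-3\delta+K)<1$, and so
\begin{equation}\label{equp}
\check d\le e^S-1\le\frac S{1-S}\le\frac K{1-3\delta}.
\end{equation}
The competitor's value of $\check d$ is therefore at least
$(1-\delta)(1-3\delta)\ge1-4\delta$ times that of $C_\kappa$. The same factor
applies to $\check V=\varphi(\check u)+\check u^{1+c}\check d$, because both
designs share $\check u$ and $\varphi(\check u)\ge0$. We have proved:

\begin{theorem}\label{thmopt}
Let the source bits be independent with probabilities $p_j\in(0,1)$, let the
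number $\delta$ in (\ref{eqdelta}) be less than $1/4$, and let $0<\kappa\le1$.
Let $C_\kappa$ be the design with the fixed real weights
\[
w_j=\frac n{1-p_j}\,\frac\kappa{\sum_{k=1}^N\frac{p_k}{1-p_k}}.
\]
Every design, and in particular every code, with the same expected target
weight as $C_\kappa$ has at least $1-4\delta$ times the target variance of
$C_\kappa$. For $\kappa=\ln2$ the expected proportion of zeros in the target
lies between $2^{-1/(1-\delta)}$ and $1/2$. It equals $1/2$ for some
$\kappa=\kappa_0\in[(1-\delta)\ln2,\ln2]$.
\end{theorem}

To obtain an actual code from $C_\kappa$, draw the weight of $\psi_j$ from
$\lfloor w_j\rfloor$ and $\lceil w_j\rceil$ so that its mean is $w_j$. This
leaves all $u_j$ unchanged. Since $\sigma_j^2\le1/4$ and $\sum_jp_j\le R$,
equation (\ref{eqterm}) gives
\[
\sum_jV_j\le(1+\eta)K,\qquad\eta:=\left(\frac R{2\kappa n}\right)^2.
\]
If $\eta\le1/2$, then $(1+\eta)K\le3/R$, and the proof of (\ref{equp}) applies
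with $(1+\eta)K$ in place of $K$. In that case theorem~\ref{thmopt} holds for
the rounded code with the factor $(1-4\delta)/(1+\eta)$.

Neither entry of the maximum in (\ref{eqdelta}) can be omitted.

\textbf{Example 1:} Take $N=1$ and $p_1>\ln2$. We can make $1/R$ and $r_1/n$ as
small as we like, but $(1+r_1)/R>1$. The design $C_{\ln2}$ always has
$\check u=1-\ln2\approx0.31$, so it misses the required value $1/2$.

\textbf{Example 2:} Fix $n$ and a common value $p_j=p\ge3/4$ with odds $r$, and
let $N\to\infty$. Then $(1+r)/R\to0$. For $C_{\ln2}$ we have $\check u\to1/2$,
and $d_j=O(N^{-2})$ by (\ref{eqphi}) and (\ref{eqterm}). Thus $\check d\to0$,
and the target variance tends to
\[
n(n-1)\varphi(1/2)=\frac{n(n-1)}4\left(2^{1-c}+c-2\right)
\ge\frac{(1-\ln2)n}4.
\]
The fixed weight design with $w_1=n(1-\check u)/p$ and all other weights zero
has the same expected target weight, and its variance tends to $n^2/(4r)$.
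This is smaller by an arbitrarily large factor if $r/n$ is large.

\section{The position of the exact minimum}\label{secloc}
Theorem~\ref{thmopt} concerns the value of the minimum. One may also read
\cite[Thm.~2]{Gue08} as a statement about where it is attained. For this
reading we use the first order condition, as G\"unther does, but we only
compare two coordinates at a time.

Keep $\delta<1/4$ and consider all designs with $\check u=1/2$. Minimizing the
variance means minimizing $\check b=\prod_jb_j$. Each $b_j$ is positive by
(\ref{eqdj}) and increases strictly with $\sigma_j$. So all $\sigma_j$ vanish
at a minimum, and a minimum exists by compactness. For $\sigma_j=0$ put
$x_j:=w_j/n$ and $z_j:=(1-p_j)x_j=v_j/r_j$. Equations (\ref{eqvar}) and
(\ref{eqterm}) give $b_j=u_j-cv_j(1-x_j)$, so that $1-3v_j\le b_j\le1$.
Differentiating, with $u_j=1-p_jx_j$, we obtain
\begin{equation}\label{eqder}
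\frac{\partial\ln b_j}{\partial\ln u_j}=1+c-2cm_j,\qquad
m_j:=\frac{z_j}{b_j}\left[1-\frac{r_j(1-x_j)}{2(n-1)}\right].
\end{equation}
The bracket lies in $[1-\delta,1]$ because $2(n-1)\ge n$.

In $C_{\kappa_0}$ all $z_j$ equal $z:=\kappa_0/R$. Suppose that a minimizing
design has indices with $z_j>z>z_k$. We may raise $\ln u_j$ and lower $\ln u_k$
by the same small amount, since this preserves $\check u$ and moves both
weights toward those of $C_{\kappa_0}$. By minimality and (\ref{eqder}),
$m_j\le m_k$. As $v_k<r_kz\le\delta$, we conclude
\[
(1-\delta)z_j\le m_j\le m_k\le\frac{z_k}{1-3\delta}.
\]
Therefore $(1-4\delta)z_j\le z_k$, and both $z_j$ and $z_k$ lie between
$(1-4\delta)z$ and $z/(1-4\delta)$. The minimizer and $C_{\kappa_0}$ have the
same product $\prod_i(1-r_iz_i)$, so any index with $z_i\ne z$ has a partner on
the other side of $z$. The bounds thus hold for all indices. Inserting
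$(1-\delta)\ln2\le\kappa_0\le\ln2$ we arrive at:

\begin{theorem}\label{thmloc}
Let the source bits be independent with $p_j\in(0,1)$ and $\delta<1/4$. Among
all designs with expected target weight $n/2$, real weights being admitted, the
target variance attains its minimum. Every minimizer has fixed weights $w_j^*$
satisfying
\[
(1-5\delta)\frac{n\ln2}{(1-p_j)R}\le w_j^*\le
\frac1{1-4\delta}\,\frac{n\ln2}{(1-p_j)R},\qquad j=1,\dots,N.
\]
\end{theorem}

The proof is unchanged if weights are confined to $[0,n-1]$, the domain used in
\cite{Gue08}, since the weights of $C_{\kappa_0}$ lie in that interval.

\end{document}
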